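# REGULARIZED GAP FUNCTIONS FOR BOUNDARY VARIATIONAL–HEMIVARIATIONAL INEQUALITIES AND APPLICATIONS TO OPTIMAL ADAPTIVE FINITE ELEMENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns linear finite element approximations of elliptic variational–hemivariational inequalities on polyhedral domains in $\mathbb R^d$. The operator is strongly monotone, Lipschitz and potential. The contact zone is flat, and on it each component of the unknown obeys a fixed scalar law. The laws may be multivalued, may contain constraints, and may be nonmonotone within the usual smallness condition. Up to an explicit oscillation term, we prove that four quantities are equivalent: the error, the best approximation error, the square root of a regularized gap function, and a residual estimator whose formula does not involve the laws. The constants are uniform in the laws. We deduce that the adaptive method with a small Dörfler parameter converges linearly and attains every rate $N^{-s}$, $s\le 1/d$, at which the solution can be approximated in $H^1$ with $N$ elements. For $d=2$ all bisection meshes are allowed, while for $d\ge3$ a fixed number of uniform refinements is added. The results cover Signorini contact in two and three dimensions, and Tresca and nonmonotone friction in two dimensions.

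**Keywords:** variational–hemivariational inequality, regularized gap function, global error bound, Céa's lemma, adaptive finite element method, optimal convergence rate.

**AMS Subject Classification:** 47J20; 49J40; 65N30; 65N50

## 1. Introduction

A regularized gap function measures how far a point is from solving a variational inequality. It was introduced by Fukushima [13], and Yamashita and Fukushima [24] used it to bound the distance to the solution. Hung et al. [17] carried such bounds over to variational–hemivariational inequalities. Tam, Cuong, Hien and Hieu [22] then treated sums of Clarke derivatives and strong monotonicity of order $p$. These bounds are meant to serve the convergence analysis of numerical methods. For a boundary value problem, however, the gap function is a supremum over an infinite-dimensional set. Moreover, a one-sided bound does not show whether it has the size of the actual error.

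The finite element theory of these problems is also less complete than that of equations. The estimates of Falk [12] and of Han, Sofonea and Danan [16] contain the square root of an approximation error, which is absent from Céa's lemma. For Signorini's problem, Drouet and Hild [11] nevertheless obtained the optimal order for solutions in $H^r$, $3/2<r\le2$. A posteriori estimators are available for contact and friction, see e.g. [1, 3, 18]. For equations, adaptive methods are known to converge at optimal rates [2, 4, 7, 20]. The closest result for inequalities that we know is due to Carstensen and Hu [5] and concerns the planar obstacle problem with an affine obstacle. We know of no such result for Signorini's problem, for friction, or for hemivariational inequalities.

In this paper we prove optimality for scalar laws on a flat contact zone, under the assumptions of Section 2. Let $u^*$ be the solution and $u_{\mathcal T}$ its Galerkin approximation on an admissible mesh $\mathcal T$. Up to an oscillation term, we show that

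$$\mathcal D_\kappa(u_{\mathcal T})\approx\|u^*-u_{\mathcal T}\|_V^2\approx\min_{v\in V_{\mathcal T}}\|u^*-v\|_V^2\approx\eta_{\mathcal T}(u_{\mathcal T})^2 .$$

Here $\mathcal D_\kappa$ is the regularized gap function of the convexified problem, and $\eta_{\mathcal T}$ is a residual estimator which contains no contact residual. We then prove that the adaptive method driven by $\eta_{\mathcal T}$ is rate optimal. Nothing is assumed about the contact set or the regularity of $u^*$.

The main idea is a local alternative. Near a contact node, either the discrete trace is almost constant, or monotonicity forces the law to be almost constant on the values of that trace. Several other ingredients are known. The localization to stars follows [6], and positivity preserving averages were used in [8]. The choice of a good layer in Theorem 3.3 is De Giorgi's slicing argument, and the final counting follows [4, 7, 20]. Mildly graded bisection meshes appear, for another purpose, in [9].

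Section 2 states the problem and the assumptions, and introduces the meshes and the estimator. Section 3 estimates the gap function at Galerkin solutions. Section 4 derives the two-sided error bounds and the optimality of the adaptive method. Section 5 contains concluding remarks.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polyhedral domain, scaled so that $\operatorname{diam}\Omega\le1$. Let $\mathcal P_0$ be a conforming simplicial mesh of $\Omega$. Its boundary faces are divided into three classes, whose unions are closed sets $\Gamma_D\ne\emptyset$, $\Gamma_N$ and $\Gamma$. The contact zone $\Gamma$ lies in a hyperplane and has a constant outer normal. Its boundary relative to that hyperplane is denoted by $\Sigma$. Note that $\Gamma\cap\Gamma_D\subset\Sigma$. Unit normals of faces are denoted by $\nu$. We put

$$V=\{v\in H^1(\Omega;\mathbb R^k): v=0\text{ on }\Gamma_D\},\qquad \|v\|_V=\|\nabla v\|_{L^2(\Omega)},$$

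and let $\Psi\colon V\to L^2(\Gamma;\mathbb R^k)$ be the trace operator.

The data are a function $W\colon\mathbb R^{k\times d}\to\mathbb R$, loads $f,g$, and functions $G_i\colon\mathbb R\to\mathbb R\cup\{+\infty\}$ and $H_i\colon\mathbb R\to\mathbb R$ for $i\in\{1,\dots,k\}$. We write $H_i^0$ and $\partial H_i$ for Clarke's directional derivative and generalized gradient. Set

$$\langle F(u),v\rangle=\int_\Omega W'(\nabla u):\nabla v,\qquad \langle\varphi,v\rangle=\int_\Omega f\cdot v+\int_{\Gamma_N\cup\Gamma}g\cdot v,$$

and $C=\{v\in V: G_i(v_i)\in L^1(\Gamma)\text{ for all }i\}$.

**Problem 2.1.** *Find $u\in C$ such that*

$$\langle F(u),v-u\rangle+\sum_{i=1}^k\int_\Gamma\big[G_i(v_i)-G_i(u_i)+H_i^0(u_i;v_i-u_i)\big]\ge\langle\varphi,v-u\rangle\quad\forall v\in C.$$

The following models are special cases.

**(a)** For $k=1$ and $W(\xi)=|\xi|^2/2$, we obtain the scalar Signorini problem and boundary semipermeability problems.

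**(b)** Let $k=d$, let $W$ be the linearized elastic energy, and let the last coordinate vector be the outer normal of $\Gamma$. If $G_d$ is the indicator function of $(-\infty,0]$ and all other laws vanish, we obtain Signorini's contact problem. A nonzero $H_d$ adds a nonmonotone normal law.

**(c)** For $d=2$ in (b), the choice $G_1(t)=a|t|$ adds Tresca friction. The choice $H_1(t)=\int_0^{|t|}(a+a'e^{-r})\,dr$ adds slip-weakening friction. Here $a,a'>0$.

We impose the following assumptions throughout.

$\underline{\mathbf A(F)}$: $W\in C^1$, $W(0)=0$, $W'(0)=0$, and

- **(a)** $W'$ is Lipschitz continuous;
- **(b)** $\langle F(u)-F(v),u-v\rangle\ge m_F\|u-v\|_V^2$ for all $u,v\in V$, with $m_F>0$;
- **(c)** $(W'(\xi)-W'(\zeta)):(\xi-\zeta)\ge c_W|\xi-\zeta|^2$ whenever $\xi-\zeta$ has rank one, with $c_W>0$.

$\underline{\mathbf A(G)}$: Each $G_i$ is convex and lower semicontinuous, with $G_i(0)=0$.

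$\underline{\mathbf A(H)}$: Each $H_i$ is locally Lipschitz, with $H_i(0)=0$, and

- **(a)** $\partial H_i$ has at most linear growth;
- **(b)** $H_i^0(t;r-t)+H_i^0(r;t-r)\le m_H|t-r|^2$ for all $r,t\in\mathbb R$, with $m_H\ge0$;
- **(c)** $0\in\partial G_i(0)+\partial H_i(0)$.

$\underline{\mathbf A(\varphi)}$: $f\in L^2(\Omega;\mathbb R^k)$. On $\Gamma$, and on each face of $\mathcal P_0$ in $\Gamma_N$, the function $g$ is Lipschitz, and both $|g|$ and its Lipschitz constant are at most $g_0$.

$\underline{\mathbf A(\mathit{const.})}$: $\mu:=m_F-m_H\|\Psi\|^2>0$.

Linear elasticity satisfies $\mathbf A(F)$ by Korn's inequality. If $\partial G_i(0)\neq\emptyset$, then $\mathbf A(H)$(c) can be arranged by moving a linear function from $G_i$ into $g$.

**Remark 2.1.** We use the order $p=2$ of [22]. Dividing a segment into $n$ equal parts multiplies the constants in the conditions of order $p$ on $F$ and $H_i$ by $n^{2-p}$. Hence no operator satisfies the condition on $F$ for $p<2$, and the condition on $H_i$ forces convexity for $p>2$.

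The constants hidden in $\lesssim$, $\approx$ and $O(\cdot)$, and those denoted by $c$, depend only on $\mathcal P_0$ with its boundary partition, $k$, the constants in $\mathbf A(F)$, $m_H$, $\mu$ and the parameter $\kappa$ below. They do not otherwise depend on $G_i$ or $H_i$, and they do not depend on the loads or the mesh.

Put $j_i(t)=G_i(t)+H_i(t)+\frac{m_H}2t^2$ and define the energy $\mathcal E=Q+J$ by

$$Q(v)=\int_\Omega W(\nabla v)-\frac{m_H}2\int_\Gamma|v|^2-\langle\varphi,v\rangle,\qquad J(v)=\sum_{i=1}^k\int_\Gamma j_i(v_i).$$

By $\mathbf A(H)$(b), the function $\widetilde H_i(t)=H_i(t)+\frac{m_H}2t^2$ is convex. Thus each $j_i$ is convex and lower semicontinuous, and $j_i\ge0=j_i(0)$. The derivative $Q'$ is Lipschitz, and it is strongly monotone with constant $\mu$.

**Definition 2.1.** For a fixed $\kappa>0$, the regularized gap function is

$$\mathcal D_\kappa(v)=\sup_{w\in C}\Big(\langle Q'(v),v-w\rangle+J(v)-J(w)-\frac\kappa2\|v-w\|_V^2\Big),\qquad v\in C.$$

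It arises from the function $\mathcal D^f_\kappa$ of [22] when $H_i^0(t;r-t)$ is replaced by the majorant $H_i(r)-H_i(t)+\frac{m_H}2|r-t|^2$. Hence $\mathcal D_\kappa\le\mathcal D^f_\kappa$, with equality when all $H_i$ and $m_H$ vanish. The next result is essentially known, compare [15].

**Theorem 2.1.** *Let $X$ be a closed subspace of $V$. Problem 2.1 with $C\cap X$ in place of $C$ has a unique solution $u_X$, namely the minimizer of $\mathcal E$ on $X$. It satisfies $\|u_X\|_V\lesssim\|f\|_{L^2}+g_0$ and*

$$\frac\mu2\|v-u_X\|_V^2\le\mathcal E(v)-\mathcal E(u_X)\qquad\forall v\in X. \tag{1}$$

*For $u^*:=u_V$ we have*

$$\mathcal D_\kappa(v)\approx\mathcal E(v)-\mathcal E(u^*)\qquad\forall v\in C. \tag{2}$$

*Proof.* We have $H_i^0(t;r)=\widetilde H_i'(t;r)-m_Htr$ and $\widetilde H_i'(t;r-t)\le\widetilde H_i(r)-\widetilde H_i(t)$. Therefore every solution minimizes $\mathcal E$. Conversely, compare a minimizer $u$ with $u+\varepsilon(v-u)$ and let $\varepsilon\downarrow0$. The energy is lower semicontinuous and $\mu$-strongly convex, with $\mathcal E(0)=0$ and $\mathcal E(v)\ge\frac\mu2\|v\|_V^2-\langle\varphi,v\rangle$. This gives existence, uniqueness, the norm bound and (1).

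If $L$ is the Lipschitz constant of $Q'$, then $\mathcal D_L(v)\le\mathcal E(v)-\mathcal E(u^*)\le\mathcal D_\mu(v)$. For $\kappa\le\kappa'$, replacing $w$ by $v+\frac{\kappa}{\kappa'}(w-v)$ shows that $\mathcal D_{\kappa'}\le\mathcal D_\kappa\le\frac{\kappa'}\kappa\mathcal D_{\kappa'}$. This proves (2). □

We next describe the meshes. Let $\mathcal P_0$ be labelled so that the matching condition of [21] holds. Let $\mathbb T$ be the set of its conforming refinements by newest vertex bisection. These meshes are uniformly shape regular, and the following facts are known.

- **(B1)** Any $\mathcal T,\mathcal S\in\mathbb T$ have a coarsest common refinement $\mathcal T'\in\mathbb T$, and $\#(\mathcal T\setminus\mathcal T')\le\#\mathcal T'-\#\mathcal T\le\#\mathcal S$ [7, 20].
- **(B2)** Let $\mathcal P_{l+1}$ be the coarsest conforming refinement of $\mathcal P_l$ in which a set $\mathcal M_l\subset\mathcal P_l$ is bisected. Then $\#\mathcal P_n\lesssim1+\sum_{l<n}\#\mathcal M_l$ [2, 21]. In particular, any partition $\mathcal P$ obtained by bisections has a refinement in $\mathbb T$ with $\lesssim\#\mathcal P$ simplices.
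- **(B3)** In one step of (B2), each simplex is bisected at most $B$ times, where $B$ depends only on $\mathcal P_0$ [14].

For $\mathcal T\in\mathbb T$, let $V_{\mathcal T}\subset V$ be the space of continuous piecewise affine functions, and put $u_{\mathcal T}=u_{V_{\mathcal T}}$. For $K\in\mathcal T$ let $h_K=|K|^{1/d}$. A vertex $z$ has the hat function $\chi_z$, with support $\omega_z$ of diameter $h_z$. Since $\Omega$ is Lipschitz, the simplices of $\omega_z$ are connected through faces.

For a vertex $z\in\Gamma$, let $\gamma_z$ be the union of the faces in $\Gamma$ that contain $z$. We write $y\sim z$ if $y$ is another vertex of $\gamma_z$, and put $\gamma_z^+=\bigcup_{y\sim z}\gamma_y$. Given $\varrho\in\mathbb N$, let $\mathcal N_z$ be the set of vertices reached from $z$ in at most $\varrho$ steps of the relation $\sim$. We put $\Omega_z=\bigcup_{y\in\mathcal N_z}\omega_y$ for $z\in\Gamma$, and $\Omega_z=\omega_z$ otherwise.

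**Definition 2.2.** A mesh is *admissible*, with constants $\varrho$ and $c_*>0$, if the following holds. For every vertex $z\in\Gamma$ with $\mathcal N_z\cap\Sigma=\emptyset$ and every unit vector $e$ parallel to $\Gamma$, there is $y\in\mathcal N_z$ such that

$$(x'-x)\cdot e\ge c_*h_z\qquad\forall x\in\gamma_z^+,\ x'\in\gamma_y .$$

**Lemma 2.1.** *There are constants $\varrho$, $c_*$ and an integer $b\ge0$, with $b=0$ if $d=2$, that have the following property. For $\mathcal P\in\mathbb T$, let $\mathcal P^\sharp$ be the coarsest mesh of $\mathbb T$ in which every simplex of $\mathcal P$ has been bisected at least $b$ times. Then $\mathcal P^\sharp$ is admissible, and it arises from $\mathcal P$ by at most $Bb$ bisections of each simplex.*

*Proof.* For $d=2$, take $\varrho=4$ and let $y$ be the fourth vertex from $z$ in the direction $e$.

Let $d\ge3$. The bound $Bb$ follows from (B3). Suppose that $z$ lies in a simplex of $\mathcal P$ of diameter $R$. By shape regularity, all simplices of $\mathcal P$ that meet a ball of radius $c_1R$ about $z$ have diameter comparable to $R$. The simplices of $\mathcal P^\sharp$ that meet this ball therefore have diameters between $c(b)R$ and $a:=c_22^{-b/d}R$, where $c_1,c_2$ do not depend on $b$. Fix $b$ so that $8a\le c_1R$.

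The segment from $z$ to $z+5ae$ meets a bounded number of faces. Hence, for large $\varrho$, the set $\mathcal N_z$ contains the vertices of all faces in $\Gamma$ met by the segment before it leaves $\Gamma$. If $\mathcal N_z\cap\Sigma=\emptyset$, the segment stays in $\Gamma$. Let $y$ be a vertex of a face containing its endpoint. Then $\gamma_z^+$ lies within $2a$ of $z$, and $\gamma_y$ lies within $2a$ of the endpoint. Their separation in the direction $e$ is at least $a\ge h_z/2$. □

These constants are fixed from now on. The sets $\Omega_z$ then have bounded overlap, and each consists of boundedly many simplices of size $\approx h_z$.

For a face $\sigma\subset\partial\Omega$ of $K\in\mathcal T$, put $\vartheta_\sigma=1$ if $\sigma\subset\Gamma$ and $\sigma\cap\Sigma\neq\emptyset$, and $\vartheta_\sigma=h_K$ otherwise. For $v\in V_{\mathcal T}$ define

$$b_K(v)^2=\sum_{\sigma\subset\partial K\cap\partial\Omega}\vartheta_\sigma^2h_K\int_\sigma\big(|\nabla v|^2+g_0^2\big),$$

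$$\eta_{\mathcal T}(v;K)^2=h_K^2\|f\|_{L^2(K)}^2+h_K\big\|[W'(\nabla v)]\nu\big\|_{L^2(\partial K\cap\Omega)}^2+h_K\|g-W'(\nabla v)\nu\|_{L^2(\partial K\cap\Gamma_N)}^2+b_K(v)^2,$$

$$\operatorname{osc}_{\mathcal T}(v)^2=\sum_{K\in\mathcal T}\Big(h_K^2\|f-f_K\|_{L^2(K)}^2+b_K(v)^2\Big).$$

Here $[\cdot]$ is the jump across a face and $f_K$ is the mean of $f$ on $K$. We write $\eta_{\mathcal T}(v;\mathcal R)^2$ for the sum over $K\in\mathcal R$, and omit $\mathcal R$ when $\mathcal R=\mathcal T$.

**Lemma 2.2.** *Let $v,w\in V_{\mathcal T}$ and $\mathcal R\subset\mathcal T$, and let $\mathcal T'\in\mathbb T$ refine $\mathcal T$.*

(i) $|\eta_{\mathcal T}(v;\mathcal R)-\eta_{\mathcal T}(w;\mathcal R)|+|\operatorname{osc}_{\mathcal T}(v)-\operatorname{osc}_{\mathcal T}(w)|\lesssim\|v-w\|_V$.

(ii) *We have $\eta_{\mathcal T'}(v;K)=\eta_{\mathcal T}(v;K)$ for $K\in\mathcal T\cap\mathcal T'$, and*
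$$\eta_{\mathcal T'}(v)^2\le\eta_{\mathcal T}(v)^2-(1-2^{-1/d})\,\eta_{\mathcal T}(v;\mathcal T\setminus\mathcal T')^2 .$$

(iii) $\operatorname{osc}_{\mathcal T}(v)\le\eta_{\mathcal T}(v)\lesssim\|u^*-v\|_V+\operatorname{osc}_{\mathcal T}(v)$.

*Proof.* Assertion (i) holds because $W'$ is Lipschitz and the gradients are piecewise constant. For (ii), a bisection multiplies $h_K$ by $2^{-1/d}$, does not increase $\vartheta_\sigma$, and creates no new jumps of $\nabla v$.

For (iii), note that $\langle F(u^*)-\varphi,\psi\rangle=0$ for all $\psi\in V$ vanishing on $\Gamma$. This includes the bubble functions of simplices, interior faces and Neumann faces. The usual bubble function argument [23] therefore bounds the first three terms of $\eta_{\mathcal T}(v)$ by $\|W'(\nabla u^*)-W'(\nabla v)\|_{L^2}$ and the oscillations of $f$ and $g$. The oscillation of $g$ is dominated by the terms $b_K$. □

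## 3. Regularized gap functions at Galerkin solutions

In this section $\mathcal T$ is admissible. By (2), it suffices to estimate energy differences. Of the laws we use only that $j_i$ is convex and lower semicontinuous with $j_i\ge0=j_i(0)$.

**Lemma 3.1.** *Let $\mathcal E^\varepsilon$ be the energy in which each $j_i$ is replaced by its Moreau–Yosida regularization $j_i^\varepsilon(t)=\min_r\{j_i(r)+|t-r|^2/(2\varepsilon)\}$. Let $X\subset V$ be a closed subspace. As $\varepsilon\downarrow0$, the minimizers $u_X^\varepsilon$ of $\mathcal E^\varepsilon$ on $X$ converge to $u_X$ in $V$, and the minima converge to $\mathcal E(u_X)$.*

*Proof.* The minima increase to a limit $\mathcal E_0\le\mathcal E(u_X)$. For $\varepsilon'<\varepsilon$, strong convexity gives
$$\frac\mu2\|u_X^\varepsilon-u_X^{\varepsilon'}\|_V^2\le\min_X\mathcal E^{\varepsilon'}-\min_X\mathcal E^\varepsilon .$$
So the minimizers converge to some $u\in X$. Each $\mathcal E^\varepsilon$ is continuous, and hence $\mathcal E^\varepsilon(u)\le\mathcal E_0$. Monotone convergence yields $\mathcal E(u)\le\mathcal E_0$. □

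Our constants are uniform in the laws, and the estimator is continuous. Thus it is enough to prove Theorems 3.1–3.3 when each $\beta_i:=j_i'$ is a Lipschitz nondecreasing function with $\beta_i(0)=0$. We assume this for the rest of the section.

Write $r_v=-Q'(v)$. The Euler equation is

$$\langle r_{u_X},w\rangle=\sum_{i=1}^k\int_\Gamma\beta_i(u_{X,i})\,w_i\qquad\forall w\in X. \tag{3}$$

Put $|w|_K=h_K^{-1}\|w\|_{L^2(K)}+\|\nabla w\|_{L^2(K)}$, and $|w|_\omega^2=\sum_{K\subset\omega}|w|_K^2$ for a union $\omega$ of simplices. The trace inequality reads $\|w\|_{L^2(\partial K)}\lesssim h_K^{1/2}|w|_K$. For $v\in V_{\mathcal T}$, define the discrete traction on $\Gamma$ by

$$\tau=g-W'(\nabla v)\nu+m_Hv .$$

Integration by parts on each simplex gives

$$\Big|\langle r_v,w\rangle-\int_\Gamma\tau\cdot w\Big|\lesssim\sum_{K\in\mathcal T}\eta_{\mathcal T}(v;K)\,|w|_K\qquad\forall w\in V. \tag{4}$$

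We often fix one component and drop its index. Then $u,v,\tau,j,\beta$ are scalar, and residuals act on scalar functions placed in that component. For vertices in $\Gamma$ we put

$$M_z=\int_\Gamma\chi_z\approx h_z^{d-1},\qquad M_{yz}=\int_\Gamma\chi_y\chi_z,\qquad \bar u_z=M_z^{-1}\int_\Gamma\chi_zu .$$

The following alternative underlies all later estimates.

**Lemma 3.2.** *Let either $u=u^*$ and $v\in V_{\mathcal T}$, or $u=v=u_{\mathcal T}$. For a vertex $z\in\Gamma$ put*

$$\delta_z^2=h_z^{-d}\sum_{K\subset\Omega_z}\big(\eta_{\mathcal T}(v;K)^2+|u-v|_K^2\big).$$

*Fix a component. There is a number $\tau_z$, equal to $0$ if $z\in\Gamma_D$, such that $|\tau-\tau_z|\lesssim\delta_z$ on $\gamma_z$. Moreover, $z$ can be labelled either flat or steep so that the following holds.*

(i) *If $z$ is flat, then $|v-v(z)|\lesssim h_z\delta_z$ on $\gamma_z$.*

(ii) *If $z$ is steep, then $z\notin\Sigma$, and $|\beta-\tau_z|\lesssim\delta_z$ on an interval $I_z$ which contains $v(\gamma_z)$ and all $\bar u_y$ with $y\sim z$.*

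*Proof.* Write $h=h_z$ and $\delta=\delta_z$. Across an interior face, the jump of the full gradient has the form $\xi\otimes\nu$. By $\mathbf A(F)$(c), we get $c_W|\xi|\le|[W'(\nabla v)]\nu|\lesssim\delta$ on the faces inside $\Omega_z$. The simplices of $\Omega_z$ are connected through faces, so there is an affine map $\pi$ with

$$|\nabla(v-\pi)|\lesssim\delta,\qquad |v-\pi|\lesssim h\delta\qquad\text{on }\Omega_z. \tag{5}$$

The terms $b_K$ give $h(|\nabla v|+g_0)\lesssim\delta$ on $\Omega_z$. Hence $\tau$ oscillates by $O(\delta)$ on $\bigcup_{y\in\mathcal N_z}\gamma_y$, and we let $\tau_z$ be one of its values there. If $\mathcal N_z$ meets $\Sigma$, these terms even give $|\nabla v|+g_0\lesssim\delta$. If $z\in\Gamma_D$, then also $v(z)=0$, so $|\tau|\lesssim\delta$ and we may take $\tau_z=0$.

Now fix the component. Let $a$ be the length of the gradient of $\pi$ along $\Gamma$, and let $\Lambda\ge1$ be a large constant to be chosen. Call $z$ flat if $\mathcal N_z$ meets $\Sigma$ or $a\le\Lambda\delta$, and steep otherwise. Then (i) holds.

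Let $z$ be steep. Put
$$[\pi_-,\pi_+]=\pi(\gamma_z^+),\qquad \alpha=c_*ha/3,\qquad I_z=[\pi_--\alpha,\pi_++\alpha].$$
By (5) and the trace inequality,

$$\|u-\pi\|_{L^2(\gamma_y)}\lesssim h^{(d+1)/2}\delta\qquad\forall y\in\mathcal N_z. \tag{6}$$

For large $\Lambda$, it follows from (5) and (6) that $I_z$ contains $v(\gamma_z)$ and the means $\bar u_y$, $y\sim z$.

By admissibility, there is $y\in\mathcal N_z$ with $\pi\ge\pi_++3\alpha$ on $\gamma_y$. Note that $y\notin\Gamma_D$. We claim that (3) admits a test function $\psi$ such that

$$0\le\psi\le\chi_y,\qquad |\psi|_{\omega_y}\lesssim h^{d/2-1},\qquad\int_\Gamma\psi\gtrsim h^{d-1},\qquad u\ge\pi_++\alpha\ \text{ on }\Gamma\cap\{\psi>0\}. \tag{7}$$

If $u=v=u_{\mathcal T}$, then $\psi=\chi_y$ works by (5). If $u=u^*$, let $\pi_\Gamma$ be the affine function which equals $\pi$ on $\Gamma$ and is constant in the normal direction. The function $\tilde u=u-\pi+\pi_\Gamma$ equals $u$ on $\Gamma$ and satisfies $\|\nabla\tilde u\|_{L^2(\omega_y)}\lesssim h^{d/2}a$. Take

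$$\psi=\chi_y\min\big\{1,\ \alpha^{-1}\max\{\tilde u-\pi_+-\alpha,0\}\big\}.$$

Only the third property in (7) needs an argument. We have $\psi=\chi_y$ on the part of $\gamma_y$ where $|u-\pi|\le\alpha$. By (6), the remaining part has measure $\lesssim\Lambda^{-2}h^{d-1}$. Fixing $\Lambda$ large enough proves the claim.

We have $|\langle r_u-r_v,\psi\rangle|\lesssim|u-v|_{\omega_y}|\psi|_{\omega_y}$, where $u-v$ includes all components. Hence monotonicity of $\beta$, (3), (4) and (7) give

$$\beta(\pi_++\alpha)\int_\Gamma\psi\le\int_\Gamma\beta(u)\psi=\langle r_u,\psi\rangle\le\tau_z\int_\Gamma\psi+ch^{d-1}\delta .$$

Thus $\beta(\pi_++\alpha)\le\tau_z+c\delta$. The opposite direction gives $\beta(\pi_--\alpha)\ge\tau_z-c\delta$ in the same way. Since $\beta$ is nondecreasing, (ii) follows. □

In particular, $|\tau_y-\tau_z|\lesssim\delta_y+\delta_z$ whenever $y\sim z$. Our first application is a Céa lemma.

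**Theorem 3.1.** *If $\mathcal T$ is admissible, then*

$$\mathcal D_\kappa(u_{\mathcal T})\lesssim\|u^*-v_0\|_V^2+\eta_{\mathcal T}(v_0)^2\qquad\forall v_0\in V_{\mathcal T}.$$

*Proof.* Write $u=u^*$, and let $\Delta^2$ be the right-hand side. The Scott–Zhang operator [19] is a linear projection $\Pi\colon V\to V_{\mathcal T}$ with $|w-\Pi w|_\Omega\lesssim\|w\|_V$. Put $v=\Pi u$. Then $|u-v|_\Omega+\eta_{\mathcal T}(v)\lesssim\Delta$. We apply Lemma 3.2 to $(u,v)$, and note that $\sum_zh_z^d\delta_z^2\lesssim\Delta^2$.

Define $\tilde v\in V_{\mathcal T}$ componentwise by its nodal values. Put $\tilde v_z=\bar u_z$ at flat vertices outside $\Gamma_D$, and $\tilde v_z=v(z)$ at all other vertices. Lemma 3.2(i) and the trace inequality give $|\tilde v_z-v(z)|\lesssim h_z\delta_z$ for $z\in\Gamma$. Consequently $|\tilde v-v|_\Omega+|\tilde v-u|_\Omega\lesssim\Delta$, and

$$|\tilde v_y-\tilde v_z|\lesssim h_z(\delta_y+\delta_z)\qquad\text{if $z$ is flat and }y\sim z. \tag{8}$$

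By convexity of $Q$, Lipschitz continuity of $Q'$ and (4),

$$Q(\tilde v)-Q(u)\le\langle Q'(\tilde v),\tilde v-u\rangle\le-\int_\Gamma\tau\cdot(\tilde v-u)+c\Delta^2 .$$

Fix a component and put $k_z(t)=j(t)-\tau_zt$. The trace inequality gives

$$\sum_z\delta_z\int_\Gamma\chi_z|\tilde v-u|\lesssim\sum_zh_z^{d/2}\delta_z|\tilde v-u|_{\omega_z}\lesssim\Delta^2. \tag{9}$$

Since $\sum_z\chi_z=1$, the contribution of this component to $\mathcal E(\tilde v)-\mathcal E(u)$ is therefore at most

$$c\Delta^2+\sum_{z\in\Gamma}T_z,\qquad T_z=\int_\Gamma\chi_z\big[k_z(\tilde v)-k_z(u)\big].$$

If $z$ is steep, then $\tilde v(\gamma_z)\subset I_z$. By convexity,
$$k_z(\tilde v)-k_z(u)\le(\beta(\tilde v)-\tau_z)(\tilde v-u)\lesssim\delta_z|\tilde v-u|\quad\text{on }\gamma_z .$$
By (9), the steep vertices contribute at most $c\Delta^2$.

If $z$ is flat, then $\int_\Gamma\chi_zk_z(u)\ge M_zk_z(\tilde v_z)$. For $z\notin\Gamma_D$ this is Jensen's inequality. For $z\in\Gamma_D$ it holds because $k_z=j\ge0=j(\tilde v_z)$. Using convexity again, we obtain

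$$T_z\le\sum_{y\sim z}M_{yz}\big[k_z(\tilde v_y)-k_z(\tilde v_z)\big].$$

Sum over the flat vertices $z$. If $y$ is also flat, the values of $j$ cancel between the terms $(z,y)$ and $(y,z)$. Their sum is $M_{yz}(\tau_y-\tau_z)(\tilde v_y-\tilde v_z)$. If $y$ is steep, then $\tilde v_y,\tilde v_z\in I_y$ and $|k_z'|\lesssim\delta_y+\delta_z$ on $I_y$. In both cases (8) bounds the contribution by $ch_z^d(\delta_y+\delta_z)^2$.

Hence $\mathcal E(u_{\mathcal T})-\mathcal E(u)\le\mathcal E(\tilde v)-\mathcal E(u)\lesssim\Delta^2$, and (2) completes the proof. □

We now localize the gap function at $U=u_{\mathcal T}$. Put $r=r_U$ and

$$\mathcal G(w)=\langle r,w\rangle+J(U)-J(U+w),\qquad w\in V.$$

Then $\mathcal D_\kappa(U)=\sup_w\big(\mathcal G(w)-\frac\kappa2\|w\|_V^2\big)$, and

$$\mathcal E(U)-\mathcal E(U+w)\le\mathcal G(w)-\frac\mu2\|w\|_V^2. \tag{10}$$

The functional $\mathcal G$ is the sum, over all components and all vertices $z$, of

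$$\mathcal G_z(w)=\langle r,\chi_zw\rangle+\int_\Gamma\chi_z\big[j(U)-j(U+w)\big].$$

Let $\eta_z^2=\sum_{K\subset\Omega_z}\eta_{\mathcal T}(U;K)^2$. For a set $S$ of vertices, let $\eta_S^2$ be the sum of $\eta_z^2$ over the vertices which belong to $S$ or are joined to $S$ by an edge.

Fix a component and apply Lemma 3.2 to $(U,U)$, so that $\eta_z=h_z^{d/2}\delta_z$ for $z\in\Gamma$. Let $\mathcal F$ be the set of flat vertices, and put $\lambda=\beta(U)$ on $\Gamma$. Define $\lambda_z=M_z^{-1}\int_\Gamma\chi_z\lambda$ for $z\in\Gamma\setminus\Gamma_D$, and $\lambda_z=0$ for all other vertices.

By the mean value theorem, for each $z\in\Gamma$ there is $t_z$ with $\beta(t_z)=\lambda_z$. We take $t_z=0$ if $z\in\Gamma_D$. Set

$$j_z(t)=j(t)-j(t_z)-\lambda_z(t-t_z)\ge0,\qquad P_z(w)=\int_\Gamma\chi_zj_z(U+w)\ge0,$$

$$q_z=\int_\Gamma\chi_z(\lambda-\lambda_z)(U-t_z)\ge0,\qquad X_{zy}=\int_\Gamma\chi_z\chi_y(\lambda-\lambda_z).$$

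The integrand of $q_z$ is nonnegative by monotonicity. For a continuous function $v$ we also put

$$X_S(v)=\sum_{z\in\mathcal F\cap S}\ \sum_{y\in\mathcal F\setminus S}X_{zy}\big(v(y)-v(z)\big).$$

**Lemma 3.3.** *For every component, every set $S$ of vertices and every $w\in V$,*

$$\sum_{z\in S}\mathcal G_z(w)+\sum_{z\in\mathcal F\cap S}P_z(w)\le c\,\eta_S\|w\|_V+\sum_{z\in\mathcal F\cap S}q_z, \tag{11}$$

$$\sum_{z\in\mathcal F\cap S}q_z\le c\,\eta_S^2+X_S(U). \tag{12}$$

*Proof.* For $z\in\Gamma\setminus\Gamma_D$, testing (3) and (4) with $\chi_z$ gives $|\lambda_z-\tau_z|\lesssim\delta_z$. For $z\in\Gamma\cap\Gamma_D$ both numbers vanish. Put
$$\rho_z(w)=\langle r,\chi_zw\rangle-\lambda_z\int_\Gamma\chi_zw .$$
By (4),

$$|\rho_z(w)|\lesssim\eta_z|w|_{\omega_z}\qquad\text{whenever }\chi_zw=0\text{ on }\Gamma_D. \tag{13}$$

If $z\notin\Gamma_D$, then $\rho_z$ vanishes on constants by (3). If $z\in\Gamma_D$, then $w\in V$ vanishes on a face of $\omega_z$. The Poincaré and Friedrichs inequalities thus give $|\rho_z(w)|\lesssim\eta_z\|\nabla w\|_{L^2(\omega_z)}$.

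For $z\notin\Gamma$ we have $\mathcal G_z=\rho_z$. For $z\in\Gamma$,

$$\mathcal G_z(w)=\rho_z(w)+\int_\Gamma\chi_z\big[j_z(U)-j_z(U+w)\big].$$

Since $j_z(U)\le(\lambda-\lambda_z)(U-t_z)$, the integral is at most $q_z-P_z(w)$. We use this bound at flat vertices.

By convexity, the integral is also at most $-\int_\Gamma\chi_z(\lambda-\lambda_z)w$. At a steep vertex this expression vanishes on constants, and $|\lambda-\lambda_z|\lesssim\delta_z$ on $\gamma_z$. It is therefore $\lesssim\eta_z\|\nabla w\|_{L^2(\omega_z)}$. Summation proves (11).

To prove (12), note that $t_z$ may be replaced by $U(z)$ in $q_z$. Indeed, either $\int_\Gamma\chi_z(\lambda-\lambda_z)=0$ or $t_z=U(z)=0$. Therefore

$$q_z=\sum_{y\sim z}X_{zy}\big(U(y)-U(z)\big),\qquad |U(y)-U(z)|\lesssim h_z\delta_z\quad(z\in\mathcal F,\ y\sim z).$$

For $y\sim z$ we have

$$|X_{zy}-X_{yz}|=M_{yz}|\lambda_y-\lambda_z|\lesssim h_z^{d-1}(\delta_y+\delta_z), \tag{14}$$

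$$|X_{zy}|\lesssim h_z^{d-1}(\delta_y+\delta_z)\qquad\text{if $y$ or $z$ is steep.} \tag{15}$$

Now sum over $z\in\mathcal F\cap S$. If $y\in\mathcal F\cap S$, combine the terms $(z,y)$ and $(y,z)$ and use (14). If $y$ is steep, use (15). Each such contribution is $\lesssim\eta_y^2+\eta_z^2$. The remaining terms form $X_S(U)$. □

**Theorem 3.2.** *If $\mathcal T$ is admissible, then $\mathcal D_\kappa(u_{\mathcal T})\lesssim\eta_{\mathcal T}(u_{\mathcal T})^2$.*

*Proof.* Write $\eta=\eta_{\mathcal T}(U)$. Apply Lemma 3.3 with $S$ the set of all vertices, for which $X_S=0$. With sums over all components and their flat vertices, we obtain

$$\sum q_z\lesssim\eta^2,\qquad\mathcal G(w)+\sum P_z(w)\le c\,\eta\big(\|w\|_V+\eta\big). \tag{16}$$

The assertion follows from Young's inequality. □

Optimality proofs usually bound $u_{\mathcal T'}-u_{\mathcal T}$ by the estimator near the refined simplices. We prove such a bound up to an arbitrarily small fraction of the whole estimator, which is enough.

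**Theorem 3.3.** *Let $\mathcal T$ be admissible, let $\mathcal T'\in\mathbb T$ be any refinement, and put $\mathcal R=\mathcal T\setminus\mathcal T'$. For every integer $n\ge1$ there is a set $\mathcal R_n$ with $\mathcal R\subset\mathcal R_n\subset\mathcal T$ and $\#\mathcal R_n\le c(n)\#\mathcal R$ such that*

$$\|u_{\mathcal T'}-u_{\mathcal T}\|_V^2\lesssim\eta_{\mathcal T}(u_{\mathcal T};\mathcal R_n)^2+\frac1n\,\eta_{\mathcal T}(u_{\mathcal T})^2 .$$

*The set $\mathcal R_n$ depends only on the meshes and $n$, and the hidden constant is independent of $n$.*

*Proof.* We may assume $\mathcal R\ne\emptyset$. Write $U'=u_{\mathcal T'}$, $w=U'-U$ and $\eta=\eta_{\mathcal T}(U)$. Since $\mathcal E(U')\le\mathcal E(U)$, (10) gives $\frac\mu2\|w\|_V^2\le\mathcal G(w)$. Hence (16) implies

$$\sum\big(q_z+P_z(w)\big)\lesssim\eta^2. \tag{17}$$

Let $S_l$ be the set of vertices of $\mathcal T$ within $l$ edges of a vertex of a simplex in $\mathcal R$. Let $\mathcal R_n$ consist of the simplices contained in some $\Omega_z$ with $z\in S_{n+1}$. Shape regularity gives the bound on $\#\mathcal R_n$.

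Fix $l\in\{1,\dots,n\}$, put $S=S_l$, and fix a component. If $y\notin S_0$, then $w$ is affine on each simplex of $\mathcal T$ in $\omega_y$.

Put $R(\psi)=\langle r,\psi\rangle-\int_\Gamma\lambda\psi$. By convexity, $\mathcal G_y(w)\le R(\chi_yw)$. By (3), $R(w(y)\chi_y)=0$. For $y\notin S$ it follows that

$$\mathcal G_y(w)\le\sum_z\big(w(z)-w(y)\big)R(\chi_y\chi_z),$$

where the terms with $y,z\in\Gamma_D$ have coefficient zero and are omitted. When we sum over $y\notin S$, the terms with $z\notin S$ cancel in pairs.

For $z\in S$ we write $R(\chi_y\chi_z)=\rho_z(\chi_y)-X_{zy}$. On an edge we have $|w(z)-w(y)|\lesssim h_y^{1-d/2}\|\nabla w\|_{L^2(\omega_y)}$. Therefore (13) and (15) yield

$$\sum_{y\notin S}\mathcal G_y(w)\le c\,\eta_S\|w\|_V+X_S(w).$$

Adding (11) and (12), we obtain

$$\sum_z\mathcal G_z(w)\le c\,\eta_S\big(\|w\|_V+\eta_S\big)+X_S(U'). \tag{18}$$

The last term involves only vertices of $S_{l+1}\setminus S_{l-1}$. Let $z\notin\Gamma_D$ be a flat vertex in this set, and put $Y_z=\int_\Gamma\chi_z|\lambda-\lambda_z|$. For every $t\in\mathbb R$, convexity and $j_z(U)\ge0$ give

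$$(\lambda-\lambda_z)(t-t_z)\le j_z(t)+(\lambda-\lambda_z)(U-t_z)\qquad\text{on }\gamma_z .$$

The right-hand side is nonnegative, so we may replace the left-hand side by its positive part. Since $\int_\Gamma\chi_z(\lambda-\lambda_z)=0$, integration against $\chi_z$ gives

$$\tfrac12Y_z|t-t_z|\le M_zj_z(t)+q_z .$$

Insert $t=U'(x)$ and integrate against $\chi_z(x)/M_z$. The function $U'$ is affine on each face of $\gamma_z$. Equivalence of norms on affine functions therefore gives $Y_z\|U'-t_z\|_{L^\infty(\gamma_z)}\lesssim q_z+P_z(w)$. As $|X_{zy}|\le Y_z$, we conclude that

$$|X_{zy}|\,|U'(y)-U'(z)|\lesssim q_z+P_z(w)\qquad\forall y\sim z. \tag{19}$$

It remains to treat the terms of $X_S(U')$ with $z\in\Gamma_D$. Such a term vanishes if $y\in\Gamma_D$. Otherwise we replace $X_{zy}$ by $X_{yz}$ and apply (19) at $y$. By (14), flatness and $U'=U+w$, these replacements cost at most $c\,\eta_S(\eta_S+\|w\|_V)$ in total.

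Let $Z_l$ be the part of the sum (17) that belongs to the vertices of $S_{l+1}\setminus S_{l-1}$. Summing (18) over the components, we get

$$\frac\mu2\|w\|_V^2\le\mathcal G(w)\le c\,\eta_S\big(\|w\|_V+\eta_S\big)+cZ_l .$$

Each vertex enters at most two of $Z_1,\dots,Z_n$. By (17), we can choose $l$ with $Z_l\lesssim\eta^2/n$. Finally, $\eta_S\lesssim\eta_{\mathcal T}(U;\mathcal R_n)$ by the bounded overlap of the sets $\Omega_z$. Young's inequality completes the proof. □

## 4. Applications to global error bounds and adaptive methods

We return to general laws. The best total error on a mesh $\mathcal T$ is

$$\operatorname{best}(\mathcal T)=\min_{v\in V_{\mathcal T}}\big(\|u^*-v\|_V+\operatorname{osc}_{\mathcal T}(v)\big).$$

**Theorem 4.1.** *Suppose that the assumptions of Section 2 hold and that $\mathcal T$ is admissible. Then*

$$\eta_{\mathcal T}(u_{\mathcal T})\approx\mathcal D_\kappa(u_{\mathcal T})^{1/2}+\operatorname{osc}_{\mathcal T}(u_{\mathcal T})\approx\|u^*-u_{\mathcal T}\|_V+\operatorname{osc}_{\mathcal T}(u_{\mathcal T})\approx\operatorname{best}(\mathcal T).$$

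*Proof.* By (1), (2) and Theorem 3.2,
$$\|u^*-u_{\mathcal T}\|_V\lesssim\mathcal D_\kappa(u_{\mathcal T})^{1/2}\lesssim\eta_{\mathcal T}(u_{\mathcal T}).$$
Together with Lemma 2.2(iii), this shows that the first three quantities are equivalent. The third is at least $\operatorname{best}(\mathcal T)$.

Let $v$ attain $\operatorname{best}(\mathcal T)$. Theorem 3.1 and Lemma 2.2(iii) give $\|u^*-u_{\mathcal T}\|_V\lesssim\operatorname{best}(\mathcal T)$. Lemma 2.2(i) then gives $\operatorname{osc}_{\mathcal T}(u_{\mathcal T})\lesssim\operatorname{osc}_{\mathcal T}(v)+\|u_{\mathcal T}-v\|_V\lesssim\operatorname{best}(\mathcal T)$. □

**Remark 4.1.** (i) For Problem 2.1 and its Galerkin solutions, Theorem 4.1 gives a computable two-sided counterpart of [22, Theorem 4.1]. It also replaces the square root term of [12, 16] by an oscillation whose formula does not involve the laws.

(ii) Consider a quasi-uniform mesh of size $h$ and a function with bounded gradient. The contact faces that meet $\Sigma$ contribute $O(h)$ to the oscillation, and all other boundary faces contribute $O(h^{3/2})$. Lemma 4.1 below shows that the oscillation never lowers a rate $s\le1/d$, even for singular solutions.

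The adaptive method uses Dörfler's marking [10] with a parameter $\theta\in(0,1]$. From now on, constants may also depend on $\theta$ and on the rate $s$.

**Algorithm 4.1.** Starting from $\mathcal P_0$, repeat for $\ell=0,1,\dots$

1. Put $\mathcal T_\ell=\mathcal P_\ell^\sharp$. Compute $u_\ell=u_{\mathcal T_\ell}$ and $\eta_\ell=\eta_{\mathcal T_\ell}(u_\ell)$.
2. Choose a set $\mathcal M_\ell\subset\mathcal T_\ell$ of minimal cardinality with $\eta_{\mathcal T_\ell}(u_\ell;\mathcal M_\ell)^2\ge\theta\eta_\ell^2$.
3. Let $\mathcal P_{\ell+1}$ be the coarsest conforming refinement of $\mathcal P_\ell$ in which every simplex containing a member of $\mathcal M_\ell$ has been bisected at least $Bb+1$ times.

For $d=2$ we have $b=0$, and this is the standard adaptive loop with one bisection of each marked triangle. In every dimension, $\mathcal T_{\ell+1}$ is an admissible refinement of $\mathcal T_\ell$ which contains no member of $\mathcal M_\ell$. Lemma 2.1 and (B2) give

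$$\#\mathcal T_\ell\lesssim1+\sum_{l<\ell}\#\mathcal M_l. \tag{20}$$

**Theorem 4.2.** *Under the assumptions of Section 2, for every $\theta\in(0,1]$ there is $q\in(0,1)$, uniform in the laws and the loads, such that*

$$\|u^*-u_{\ell+n}\|_V\lesssim\eta_{\ell+n}\lesssim q^n\eta_\ell\qquad\forall\ell,n\ge0.$$

*Proof.* Put $e_\ell=\mathcal E(u_\ell)-\mathcal E(u^*)$. Lemma 2.2(i) and (ii), the marking criterion and Young's inequality give
$$\eta_{\ell+1}^2\le q_0\eta_\ell^2+c\|u_{\ell+1}-u_\ell\|_V^2$$
with some $q_0<1$. By (1), the last term is at most $c_0(e_\ell-e_{\ell+1})$. Hence

$$\eta_{\ell+1}^2+c_0e_{\ell+1}\le\eta_\ell^2+c_0e_\ell-(1-q_0)\eta_\ell^2 .$$

Theorem 3.2 and (2) give $\eta_\ell^2+c_0e_\ell\approx\eta_\ell^2$. This quantity therefore decreases by a fixed factor in each step. □

Optimality is measured against best approximation of $u^*$ on all meshes of $\mathbb T$, with no constraint on the approximating function. For $s>0$ define

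$$|u^*|_s=\sup_{N\ge\#\mathcal P_0}N^s\min_{\mathcal T\in\mathbb T,\ \#\mathcal T\le N}\ \min_{v\in V_{\mathcal T}}\|u^*-v\|_V,\qquad A_s=|u^*|_s+\|f\|_{L^2}+g_0 .$$

The value $s=1/d$ is the rate of linear elements for smooth functions.

**Lemma 4.1.** *Let $0<s\le1/d$ and $0<\varepsilon\le A_s<\infty$. There is an admissible mesh $\mathcal S$ with $\#\mathcal S\lesssim(A_s/\varepsilon)^{1/s}$ and $\operatorname{best}(\mathcal S)\lesssim\varepsilon$.*

*Proof.* Let $n\ge0$ be the least integer with $2^{-n}A_s\le\varepsilon$. By the definition of $|u^*|_s$ and (B1), there are nested meshes $\mathcal S_0,\dots,\mathcal S_n$ and functions $v_l\in V_{\mathcal S_l}$ such that

$$\#\mathcal S_l\lesssim2^{l/s},\qquad\|u^*-v_l\|_V\le2^{-l}A_s .$$

Put $w_0=v_0$ and $w_l=v_l-v_{l-1}$ for $l\ge1$. Since $\|u^*\|_V\lesssim A_s$, we have $\|w_l\|_V\lesssim2^{-l}A_s$.

Let $n_l=\lceil d(n-l)/(d-1)\rceil$. In each $K\in\mathcal S_l$, perform $dn_l$ rounds of bisection, each time bisecting only the simplices that meet $\Sigma$. The set $K\cap\Sigma$ is a union of subsimplices of $K$ of dimension at most $d-2$. This procedure therefore creates $\lesssim(n_l+1)2^{(d-2)n_l}$ simplices in $K$. Those that still meet $\Sigma$ have total volume $\lesssim4^{-n_l}|K|$.

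By (B1), (B2) and Lemma 2.1, there is an admissible mesh $\mathcal S$ which refines all these partitions and a uniform mesh of size $\approx2^{-n}$, and which satisfies

$$\#\mathcal S\lesssim2^{dn}+\sum_{l=0}^n2^{l/s}(n_l+1)2^{(d-2)n_l}\lesssim2^{n/s}.$$

Here we used $d(d-2)/(d-1)<d\le1/s$.

Let $\omega$ be the union of the simplices of $\mathcal S$ that meet $\Sigma$. Then $|\omega|\lesssim4^{-n}$. As $\nabla w_l$ is constant on each simplex of $\mathcal S_l$,

$$\|\nabla v_n\|_{L^2(\omega)}\lesssim\sum_{l=0}^n2^{-n_l}\|w_l\|_V\lesssim2^{-n}A_s\sum_{l=0}^n2^{-(n-l)/(d-1)}\lesssim\varepsilon .$$

Consequently,

$$\operatorname{osc}_{\mathcal S}(v_n)\lesssim2^{-n}\big(\|f\|_{L^2}+\|v_n\|_V+g_0\big)+\|\nabla v_n\|_{L^2(\omega)}+g_0|\omega|^{1/2}\lesssim\varepsilon .$$

Together with $\|u^*-v_n\|_V\le\varepsilon$, this proves the lemma. □

We can now prove the main result.

**Theorem 4.3.** *Suppose that $\mathbf A(F)$, $\mathbf A(G)$, $\mathbf A(H)$, $\mathbf A(\varphi)$ and $\mathbf A(\mathit{const.})$ hold in the geometric setting of Section 2. There is $\theta_*>0$ with the following property. If $0<\theta\le\theta_*$, $0<s\le1/d$ and $|u^*|_s<\infty$, then Algorithm 4.1 satisfies*

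$$\|u^*-u_\ell\|_V+\mathcal D_\kappa(u_\ell)^{1/2}+\eta_\ell\lesssim\big(|u^*|_s+\|f\|_{L^2}+g_0\big)(\#\mathcal T_\ell)^{-s}\qquad\forall\ell\ge0.$$

*The threshold $\theta_*$ is independent of $s$. Both $\theta_*$ and the hidden constant are independent of the loads and depend on the laws only through $m_H$.*

*Proof.* By Theorem 4.1, it suffices to bound $\eta_\ell$ when it is positive. Theorems 4.2 and 2.1 give $\eta_\ell\lesssim\eta_0\lesssim A_s$. We may therefore apply Lemma 4.1 with $\varepsilon=\varepsilon_0\eta_\ell$, where $\varepsilon_0>0$ is a small constant. Let $\mathcal S$ be the resulting mesh, and let $\mathcal T'$ be the coarsest common refinement of $\mathcal S$ and $\mathcal T_\ell$.

By (1), we have $\frac\mu2\|u_{\mathcal T'}-u_{\mathcal S}\|_V^2\le\mathcal E(u_{\mathcal S})-\mathcal E(u^*)$. Lemma 2.2 and Theorem 4.1, applied on $\mathcal S$, now give

$$\eta_{\mathcal T'}(u_{\mathcal T'})\le\eta_{\mathcal S}(u_{\mathcal S})+c\|u_{\mathcal T'}-u_{\mathcal S}\|_V\lesssim\operatorname{best}(\mathcal S)\lesssim\varepsilon_0\eta_\ell .$$

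Fix $\varepsilon_0$ so that $\eta_{\mathcal T'}(u_{\mathcal T'})\le\eta_\ell/4$.

Put $\mathcal R=\mathcal T_\ell\setminus\mathcal T'$. Apply Lemma 2.2 on $\mathcal T_\ell\cap\mathcal T'$, and then Theorem 3.3. This gives

$$\begin{aligned}\eta_\ell^2&\le\eta_{\mathcal T_\ell}(u_\ell;\mathcal R)^2+2\eta_{\mathcal T'}(u_{\mathcal T'})^2+c\|u_{\mathcal T'}-u_\ell\|_V^2\\&\le c_1\,\eta_{\mathcal T_\ell}(u_\ell;\mathcal R_n)^2+\Big(\frac18+\frac{c_1}n\Big)\eta_\ell^2,\end{aligned}$$

where $c_1\ge1$ is independent of $n$, $s$ and $\theta$. Fix $n\ge3c_1$ and put $\theta_*=1/(2c_1)$. For $\theta\le\theta_*$, the set $\mathcal R_n$ then satisfies the marking criterion. Minimality of $\mathcal M_\ell$ and (B1) yield

$$\#\mathcal M_\ell\le\#\mathcal R_n\lesssim\#\mathcal R\le\#\mathcal S\lesssim(A_s/\eta_\ell)^{1/s}.$$

By Theorem 4.2, all earlier estimators are positive, so this bound holds for every earlier index too. From (20) and Theorem 4.2 we obtain

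$$\#\mathcal T_\ell\lesssim1+\sum_{l<\ell}(A_s/\eta_l)^{1/s}\lesssim(A_s/\eta_\ell)^{1/s}\sum_{l\le\ell}q^{(\ell-l)/s}\lesssim(A_s/\eta_\ell)^{1/s}.$$

This is the required bound on $\eta_\ell$. □

**Remark 4.2.** The algorithm does not use $s$, and the laws enter only through the discrete solutions. Thus it attains every rate $s\le1/d$ that could be attained by choosing the mesh and the finite element function with full knowledge of $u^*$. The bounds remain uniform when a friction bound grows, or when a monotone normal compliance stiffens to a rigid obstacle.

## 5. Conclusions

For variational–hemivariational inequalities with scalar laws on a flat contact zone, the regularized gap function at a Galerkin solution is equivalent, up to oscillation, to the squared error, the squared best approximation error and an explicit sum of local terms (Theorem 4.1). The resulting adaptive method converges linearly (Theorem 4.2) and, for small marking parameters, at optimal rates (Theorem 4.3). The constants are uniform in the laws.

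The rates are measured in the number of elements, and the discrete problems are assumed to be solved exactly. The results do not cover curved contact zones, laws that vary along $\Gamma$, or convex terms $G(u,v)$ that depend on the solution as in [22]. They also exclude isotropic friction in three dimensions, because Lemma 3.2(ii) uses the order of the real line.
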